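# On the generic existence of best approximations to every point

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Let $X$ be a complete metric space and $C$ a bounded closed convex body in a real Banach space $E$. A continuous mapping $f\colon X\to C$ and a point $p\in\overline{E\setminus C}$ determine the best approximation problem $[f,p]$:
$$\text{minimize }\ \|f(x)-p\|,\qquad x\in X. \tag{0.1}$$
De Blasi and Myjak ([2], Theorem 2.3) showed that, for separable $E$, most mappings $f$ make (0.1) well posed for most points $p$. Here "most" refers to Baire category. The exceptional points depend on $f$, and for uniqueness they are unavoidable, already when $X$ has two elements (see also Zamfirescu [13]). We ask whether they are needed for existence. *Do most mappings $f$ make (0.1) solvable for every $p$?*

For $E=\ell_q$, $1\le q<\infty$, and so for the separable infinite dimensional Hilbert space, the answer is as follows: *they do if and only if the points at which $X$ is locally compact form a relatively compact set.* Thus the answer is positive for $X=[0,1]$, negative for $X=\mathbf R$ or $X=\mathbf N$, and positive again when $X$ is an infinite dimensional Banach space or the space of irrationals.

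The condition on $X$ is necessary in every infinite dimensional $E$, and superfluous in finite dimension. If $E$ contains $c_0$, it has to be replaced by compactness of $X$.

The same methods apply to sets under the Hausdorff metric. *Most closed bounded subsets of $\ell_q$, $1\le q<\infty$, contain a nearest point to every point of the space*, and they are even approximatively compact. In a space containing $c_0$, on the contrary, the proximinal closed bounded sets are nowhere dense.

The theorems of Stechkin [11] and Lau [8] concern a fixed set and most points. Those of [2] and of Reich and Zaslavski [9] concern most pairs. The closest earlier result that we know is in [10]: in any Banach space, all bounded closed convex sets outside a $\sigma$-porous family have nearest points to all points of a prescribed *compact* set. Our finite dimensional statement is an analogue of that result. In $\ell_q$ we have to control all points of a *bounded* set by one perturbation.

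Section 1 collects notations and auxiliary facts, and Section 2 contains the existence theorems. Obstructions due to the range space and to the domain are treated in Sections 3 and 4, and the characterization above is Theorem 4.2. Closed sets are considered in Section 5.

**1. Notations and lemmas.** Throughout, $X$ is non-empty, $B$ is the closed unit ball of $E$, and we write:

| | |
|---|---|
| $D$ | for the set $\overline{E\setminus C}$, |
| $X_0$ | for the closure of the set of points having a compact neighbourhood in $X$, |
| $\mathscr M$ | for the complete space of continuous $f\colon X\to C$, with $d(f,g)=\sup_X\lVert f(x)-g(x)\rVert$. |

The set $X_0$ may be empty. A set is *residual* if it contains a dense $G_\delta$ set. As in [2], put
$$\lambda_{f,p}=\inf_X\|f(x)-p\|,\qquad \Omega_{f,p}(\sigma)=\{x\in X\mid \|f(x)-p\|\le\lambda_{f,p}+\sigma\}.$$

DEFINITION 1.1. $\mathscr M_e$ is the set of $f\in\mathscr M$ such that $[f,p]$ has a solution for every $p\in D$. $\mathscr M_c$ is the set of $f\in\mathscr M$ such that, for every $p\in D$, each minimizing sequence of $[f,p]$ has a convergent subsequence.

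Clearly $\mathscr M_c\subset\mathscr M_e$. These sets depend only on the topology of $X$. Hence our results also cover the open domains of [2], which are completely metrizable.

Remark 1.1. Contracting towards an interior point of $C$, we see that the mappings $f$ which satisfy
$$f(X)+\varepsilon B\subset C \tag{1.1}$$
for all small $\varepsilon>0$ are dense in $\mathscr M$. Note that (1.1) implies $\lambda_{f,p}\ge\varepsilon$ for all $p\in D$.

For $k\in\mathbf N$, let $\mathscr M_k$ consist of those $f$ for which there is $\sigma>0$ such that, for every $p\in D\cap kB$, the set $\Omega_{f,p}(\sigma)$ is covered by finitely many sets of diameter at most $1/k$. The next lemma is a uniform version of a familiar criterion (compare [5] and [2]).

LEMMA 1.1. *Each $\mathscr M_k$ is open, and $\bigcap_k\mathscr M_k\subset\mathscr M_c$.*

Proof. If $d(f,g)\le\sigma/3$, then $\Omega_{g,p}(\sigma/3)\subset\Omega_{f,p}(\sigma)$ for all $p$. This gives openness. If $f\in\bigcap_k\mathscr M_k$ and $p\in D$, a minimizing sequence of $[f,p]$ lies eventually in each $\Omega_{f,p}(\sigma)$. It is therefore totally bounded, and $X$ is complete. ∎

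Call a family of open balls in $X$ *admissible* if it is locally finite and its members are pairwise disjoint. A set which is not totally bounded contains a uniformly separated sequence. So it contains the centers of an infinite admissible family, whose radii may be decreased at will.

LEMMA 1.2. *Let $\{U_n\}$ be an admissible family with centers $x_n$, and let $\omega_n\colon[0,1]\to E$ be paths starting at $0$. There is a continuous $h\colon X\to E$ which vanishes off $\bigcup U_n$ and satisfies $h(x_n)=\omega_n(1)$ and $h(U_n)\subset\omega_n([0,1])$.*

Proof. If $r_n$ is the radius of $U_n$, put $h(x)=\omega_n(1-\operatorname{dist}(x,x_n)/r_n)$ on $U_n$. ∎

Now let $E=\ell_q$, $1\le q<\infty$. A bounded sequence $\{a_n\}$ is of *type* $(w,t)$ if $a_n\to w$ coordinatewise and $\|a_n-w\|\to t$. Every bounded sequence has a subsequence of some type. Put
$$\tau_{w,t}(y)=(\|w-y\|^q+t^q)^{1/q}.$$
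A sequence of type $(w,t)$ satisfies
$$\lim_n\|a_n-y\|=\tau_{w,t}(y),\qquad y\in\ell_q. \tag{1.2}$$
This is evident if $w-y$ has finite support, and follows in general by density. The next lemma expresses the stability of $\ell_q$ in the sense of Krivine and Maurey [7].

LEMMA 1.3. *Let $\{a_n\}\subset B$ be of type $(w,t)$ and let $\gamma>0$. There is a finite set $F$ of terms of the sequence with the following property: for any $y_1,y_2,y_3\in2B$, some $a\in F$ satisfies*
$$\big|\,\|a-y_l\|-\tau_{w,t}(y_l)\big|<\gamma,\qquad l=1,2,3.$$

Proof. After passing to a subsequence, there are disjointly supported vectors $u_n$ of norm $t$ with $\|a_n-w-u_n\|<\gamma/2$. Given $y\in2B$, let $v=y-w$, and let $v_n$ be the restriction of $v$ to the support of $u_n$. Since $\|u_n-(v-v_n)\|^q=t^q+\|v-v_n\|^q$, we have
$$\big|\,\|a_n-y\|-\tau_{w,t}(y)\big|<\gamma/2+2\|v_n\|.$$
Moreover $\sum\|v_n\|^q\le3^q$, so $\|v_n\|>\gamma/4$ for at most $(12/\gamma)^q$ indices. Take for $F$ the first $m$ terms of the subsequence, where $m>3(12/\gamma)^q$. ∎

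**2. Solvable best approximation problems for mappings into $\ell_q$.** The following lemma is the main step. It hides a bounded set behind countably many small connected sets, only finitely many of which are almost nearest to any given point.

LEMMA 2.1. *Let $A$ be a non-empty bounded subset of $\ell_q$, $1\le q<\infty$, and let $R,\varepsilon>0$. There exist $\sigma>0$, a countable set $I$, points $a_i\in A$ and path connected sets $Z_i$ with*
$$a_i\in Z_i\subset a_i+\varepsilon B,\qquad i\in I,$$
*having the following property. If $\|p\|\le R$, $\operatorname{dist}(A,p)\ge\varepsilon$ and $\mu(p)=\inf_i\operatorname{dist}(Z_i,p)$, then*

(a) $\operatorname{dist}(A,p)\ge\mu(p)+\sigma$;

(b) $\operatorname{dist}(Z_i,p)\ge\mu(p)+\sigma$ *for all but finitely many $i$.*

Proof. By increasing $R$, decreasing $\varepsilon$ and rescaling, we may assume $A\subset B$, $R=1$ and $\varepsilon\le1$. Put
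$$\delta=\varepsilon/6,\qquad\gamma=\delta^{q+1}/11,\qquad r(w)=\delta(2-\|w\|^q)\quad(w\in B).$$
Thus $\delta\le r(w)\le2\delta$. The function $r$ will jump upwards at limits where mass escapes to infinity, much as a rank does in Szlenk's derivation [12].

Let $K\subset B\times[0,1]$ be the set of types of sequences in $A$, constant sequences included, and put
$$m(p)=\inf_{(w,t)\in K}\big(\tau_{w,t}(p)-r(w)\big).$$
Since $(a,0)\in K$ for $a\in A$, we have
$$\operatorname{dist}(A,p)\ge m(p)+\delta\ge m(p)+11\gamma. \tag{2.1}$$

*Construction of the sets.* Let $P_N$ be the projection onto the first $N$ coordinates and $Q_N$ the complementary projection. Let $K_N$ consist of those $(w,t)\in K$ for which $N$ is the least positive integer with $\|Q_Nw\|\le\delta$.

Bounded finite dimensional sets are totally bounded. So there is a finite set $G_N\subset K_N$ such that each $(w,t)\in K_N$ has some $(w',t')\in G_N$ with
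$$\|P_N(w-w')\|<\gamma,\quad\big|\|Q_Nw\|-\|Q_Nw'\|\big|<\gamma,\quad|t-t'|<\gamma,\quad|r(w)-r(w')|<\gamma. \tag{2.2}$$
For each $(w',t')\in G_N$ choose a sequence in $A$ of this type, all of whose terms $a$ satisfy
$$\|P_N(a-w')\|<\gamma/N. \tag{2.3}$$
Let $F(w',t')$ be the finite set which Lemma 1.3 gives for this sequence.

Let $I$ be the set of all quadruples $i=(N_i,w_i,t_i,a_i)$ with $(w_i,t_i)\in G_{N_i}$ and $a_i\in F(w_i,t_i)$. Each value of $N_i$ occurs only finitely often. Writing $N=N_i$ and $a=a_i$, define
$$\Gamma_i=\Big\{P_Na+\|Q_Na\|\frac u{\|u\|}\ \Big|\ u\in Q_N\ell_q,\ u\ne0,\ \|u-Q_Na\|\le2\delta\Big\},\qquad Z_i=\Gamma_i+r(w_i)B.$$
The set $\Gamma_i$ contains $a$, and all its points have the same norm and the same first $N$ coordinates as $a$. It is path connected, being a continuous image of an infinite dimensional ball with at most one point removed. Further, $\Gamma_i\subset a+4\delta B$, and
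$$\operatorname{dist}(\Gamma_i,a+v)\le\big|\|Q_Na+v\|-\|Q_Na\|\big|\qquad\text{if }v\in Q_N\ell_q,\ \|v\|\le2\delta. \tag{2.4}$$
(Take $u=Q_Na+v$; if this vector is $0$, use the point $a$.) Hence $Z_i$ is path connected and $a_i\in Z_i\subset a_i+\varepsilon B$.

Fix $p\in B$ with $\operatorname{dist}(A,p)\ge\varepsilon$. Then $\operatorname{dist}(\Gamma_i,p)\ge2\delta$, and so
$$\operatorname{dist}(Z_i,p)=\operatorname{dist}(\Gamma_i,p)-r(w_i). \tag{2.5}$$

*An upper estimate.* We claim that
$$\mu(p)\le m(p)+9\gamma. \tag{2.6}$$
Let $(w,t)\in K_N$ and take $(w',t')$ as in (2.2). Put $v=Q_N(w-w')$, so that $\|v\|\le2\delta$. Choose $a\in F(w',t')$ according to Lemma 1.3 for the points
$$y_1=p-v,\qquad y_2=P_Nw'-v,\qquad y_3=P_Nw',$$
and let $i=(N,w',t',a)$. Since $\|w'+v-w\|<\gamma$ and $|t-t'|<\gamma$,
$$\|a+v-p\|=\|a-y_1\|<\tau_{w',t'}(y_1)+\gamma\le\tau_{w,t}(p)+3\gamma.$$

Next, $w'-y_2=Q_Nw$ and $w'-y_3=Q_Nw'$. By (2.2), the values of $\tau_{w',t'}$ at $y_2$ and $y_3$ differ by less than $\gamma$. Hence $\|a-y_2\|$ and $\|a-y_3\|$ differ by less than $3\gamma$. By (2.3), the vectors $a-y_2$ and $a-y_3$ lie within $\gamma$ of $Q_Na+v$ and $Q_Na$, respectively. Thus (2.4) gives $\operatorname{dist}(\Gamma_i,a+v)<5\gamma$. Using (2.5) and (2.2), we obtain
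$$\operatorname{dist}(Z_i,p)\le\tau_{w,t}(p)+8\gamma-r(w')\le\tau_{w,t}(p)-r(w)+9\gamma.$$
Taking the infimum over $K$ proves (2.6).

*A lower estimate.* We claim that
$$\operatorname{dist}(Z_i,p)>m(p)+10\gamma\quad\text{for all but finitely many }i. \tag{2.7}$$
Suppose that the inequality fails for distinct indices $i_1,i_2,\ldots$ Then $N_{i_n}\to\infty$. Choose $z_n\in\Gamma_{i_n}$ with $\|z_n-p\|\le\operatorname{dist}(\Gamma_{i_n},p)+1/n$. We may assume that $\{a_{i_n}\}$ has a type $(w,t)\in K$ and that $\{z_n\}$ has a type.

The vectors $z_n$ and $a_{i_n}$ have the same first $N_{i_n}$ coordinates and the same norm. By (1.2) with $y=0$, the two types coincide. Thus $\|z_n-p\|\to\tau_{w,t}(p)$.

By (2.3), $w_{i_n}\to w$ coordinatewise. For fixed $M\in\mathbf N$ and $N_{i_n}>M$, the minimality of $N_{i_n}$ gives
$$\|w_{i_n}\|^q\ge\|P_Mw_{i_n}\|^q+\delta^q.$$
Letting first $n$ and then $M$ tend to infinity, we get $\liminf\|w_{i_n}\|^q\ge\|w\|^q+\delta^q$. That is,
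$$\limsup r(w_{i_n})\le r(w)-11\gamma.$$
Now (2.5) yields
$$\liminf\operatorname{dist}(Z_{i_n},p)\ge\tau_{w,t}(p)-r(w)+11\gamma\ge m(p)+11\gamma.$$
This contradiction proves (2.7).

By (2.1), (2.6) and (2.7), the lemma holds with $\sigma=\gamma$. ∎

The sets $Z_i$ are far from compact. They can be filled densely by a mapping only where the domain has enough room, and this is how the failure of local compactness becomes useful.

THEOREM 2.1. *Let $E=\ell_q$, $1\le q<\infty$, and let $X_0$ be compact (possibly empty). Then $\mathscr M_c$ is residual in $\mathscr M$.*

Proof. We may assume $X\ne X_0$. By Lemma 1.1 and Remark 1.1 it is enough, given $k$ and $f,\varepsilon$ satisfying (1.1), to find $g\in\mathscr M_k$ with $d(f,g)\le\varepsilon$.

Apply Lemma 2.1 to $A=f(X\setminus X_0)$ with $R=k$. Write $a_i=f(x_i)$, where $x_i\notin X_0$, and let $\{z_{i,n}\}_{n\in\mathbf N}$ be dense in $Z_i$. By paracompactness, $X$ has a locally finite cover by open sets $V$ with
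$$\operatorname{diam}V\le1/k,\qquad\operatorname{diam}f(V)\le\sigma/4.$$
For each $i$ choose a member $V_i$ containing $x_i$.

We construct an admissible family $\{U_{i,n}\mid i\in I,\ n\in\mathbf N\}$ with $U_{i,n}\subset V_i$. Only countably many members $V$ of the cover occur among the $V_i$, and for each of them $V\setminus X_0$ is infinite. So we can choose distinct points $y_V\in V\setminus X_0$. By local finiteness, each $y_V$ has positive distance from the others. Hence these points are the centers of pairwise disjoint balls $S_V\subset V$.

Since $X$ is complete and $y_V\notin X_0$, no ball about $y_V$ is totally bounded. Therefore $S_V$ contains an infinite admissible family. Distribute its members among the pairs $(i,n)$ with $V_i=V$. The resulting family is admissible, because the cover is locally finite.

Let $h$ be given by Lemma 1.2, using on $U_{i,n}$ a path in $Z_i-a_i$ from $0$ to $z_{i,n}-a_i$. Put $g=f+h$. Then $g\in\mathscr M$ and $d(f,g)\le\varepsilon$. On $U_{i,n}$ the values of $g$ lie within $\sigma/4$ of $Z_i$, and the value at the center lies within $\sigma/4$ of $z_{i,n}$.

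Let $p\in D\cap kB$. Then $\operatorname{dist}(A,p)\ge\varepsilon$, and the density of the points $z_{i,n}$ gives $\lambda_{g,p}\le\mu(p)+\sigma/4$. So any $x\in\Omega_{g,p}(\sigma/4)\setminus X_0$ satisfies
$$\|g(x)-p\|\le\mu(p)+\sigma/2.$$
By (a), $g(x)\notin A$, and hence $x$ lies in some $U_{i,n}$. For this $i$ we have $\operatorname{dist}(Z_i,p)\le\mu(p)+3\sigma/4$, which by (b) leaves finitely many possibilities. Thus $\Omega_{g,p}(\sigma/4)$ is covered by the compact set $X_0$ and finitely many $V_i$. Hence $g\in\mathscr M_k$. ∎

For comparison we record the finite dimensional case, which is in the spirit of [10].

THEOREM 2.2. *If $\dim E<\infty$, then $\mathscr M_c$ is residual in $\mathscr M$ for every complete metric space $X$.*

Proof. Take $k,f,\varepsilon$ as before, and a finite $\varepsilon/8$-net $\{p_j\}$ in $D\cap kB$. Put $\Omega_j=\Omega_{f,p_j}(\varepsilon/2)$, and let $F$ be the union of those $\Omega_j$ which are finite. For the remaining $j$ choose distinct points $x_j\in\Omega_j\setminus F$. Surround them by disjoint balls $U_j$ which miss $F$ and have diameter at most $1/k$.

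Lemma 1.2 gives $g\in\mathscr M$ with $d(f,g)\le\varepsilon$ and $g=f$ off $\bigcup U_j$, such that $\|g(x_j)-p_j\|=\|f(x_j)-p_j\|-\varepsilon$. If $x\notin F\cup\bigcup U_j$, then $\|g(x)-p_j\|\ge\lambda_{g,p_j}+\varepsilon/2$ for indices $j$ of either kind. Hence $\|g(x)-p\|\ge\lambda_{g,p}+\varepsilon/4$ for all $p\in D\cap kB$, and $g\in\mathscr M_k$. ∎

**3. Unsolvable best approximation problems in spaces containing $c_0$.** Suppose that $E$ has a subspace isomorphic to $c_0$, and put $\eta=1/200$. By James's distortion theorem [6] there is a linear $T\colon c_0\to E$ with
$$(1-\eta)\|t\|\le\|Tt\|\le\|t\|. \tag{3.1}$$
Let $e_0,e_1,\ldots$ be the unit vectors of $c_0$. For $n\ge1$ let $W_n$ be the polygonal path with successive vertices
$$0,\qquad e_n,\qquad e_0+e_n,\qquad b_n=e_0+\tfrac12e_n.$$
Put
$$W=\bigcup_nW_n,\qquad H=\{t\in c_0\mid t_0=0,\ \|t\|\le\tfrac1{10}\},\qquad p(t)=T(\tfrac54e_0-t).$$

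LEMMA 3.1. *Let $T$ satisfy (3.1). Let $A\subset E$ be such that $\operatorname{dist}(T(W),a)<\eta$ for all $a\in A$ and $\operatorname{dist}(A,Tb_n)<\eta$ for all $n$. Then, for some $t\in H$, the distance from $p(t)$ to $A$ is less than $1$ and is not attained.*

Proof. Let $A_n$ be the set of $a\in A$ with $\|a-T(e_0+se_n)\|<\eta$ for some $s\in[\frac12,1]$. If $a\in A$ lies in no $A_n$, it is within $\eta$ of the image of one of the first two segments of some $W_n$. Consequently
$$\|a-p(t)\|\ge\tfrac9{10}(1-\eta)-\eta>\tfrac45,\qquad t\in H. \tag{3.2}$$

Let $a\in A_n$, with $s$ as above. For $t\in2H$ the vector $-\frac14e_0+se_n+t$ has norm $s+t_n\le\frac65$. So the convex function $t\mapsto\|a-p(t)\|-t_n$ differs from the constant $s$ by at most $3\eta$ on $2H$. By convexity it is Lipschitz on $H$ with constant $60\eta=\frac3{10}$. It follows that the functions
$$h_n(t)=\operatorname{dist}(A_n,p(t))-t_n,\qquad L(t)=\liminf_nh_n(t)$$
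are $\frac3{10}$-Lipschitz on $H$ and differ from $\frac12$ by at most $3\eta$.

Define $\Phi(t)_0=0$ and
$$\Phi(t)_n=\max\{L(t)-h_n(t),0\}+2^{-n}/10,\qquad n\ge1.$$
These coordinates tend to $0$ and do not exceed $6\eta+\frac1{20}<\frac1{10}$. So $\Phi$ maps $H$ into itself, with Lipschitz constant $\frac35$. At its fixed point $t$,
$$\operatorname{dist}(A_n,p(t))=\max\{L(t),h_n(t)\}+2^{-n}/10.$$
All these numbers exceed $L(t)$, and their lower limit is $L(t)<\frac45$. In view of (3.2), the distance from $p(t)$ to $A$ equals $L(t)$ and is not attained. ∎

THEOREM 3.1. *If $E$ contains an isomorphic copy of $c_0$ and $X$ is not compact, then $\mathscr M\setminus\mathscr M_e$ has non-empty interior.*

Proof. Take $T_0$ satisfying (3.1). After translating and dilating $C$, we may assume that $0\in\operatorname{int}C$ and that $1$ is the largest radius of a ball about $0$ which $T_0$ maps into $C$. As $C$ is closed and convex, there is a finitely supported unit vector $u\in c_0$ with $\frac98T_0u\notin C$.

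Choose $M$ beyond the support of $u$, and define $Te_0=T_0u$ and $Te_n=T_0e_{M+n}$ for $n\ge1$. Then $T$ satisfies (3.1) and maps the unit ball into $C$. For $t\in H$, the midpoint of $p(t)$ and $T(e_0+t)\in C$ is $\frac98Te_0\notin C$. Hence $p(t)\notin C$.

Since $X$ is not totally bounded, Lemma 1.2 with the paths $T(W_n)$ gives $f\in\mathscr M$ whose range lies in $T(W)$ and contains every $Tb_n$. If $d(f,g)<\eta$, Lemma 3.1 applies to $A=g(X)$, and so $g\notin\mathscr M_e$. ∎

**4. Unsolvable best approximation problems caused by local compactness.** We use the theorem of Bessaga and Pełczyński [1]: in a Banach space not containing $c_0$, a series $\sum y_k$ converges unconditionally whenever the sums $\sum_{k\le n}\pm y_k$ are uniformly bounded. The proof of the next lemma adapts Fonf's method of producing copies of $c_0$ from coverings (compare [4]).

LEMMA 4.1. *Let $Y$ be an infinite dimensional Banach space not containing $c_0$, and let $S$ be a non-empty $\sigma$-compact metric space. Let $\psi_x$, $x\in S$, be convex functions on $Y$ with a common Lipschitz constant, depending continuously on $x$ for uniform convergence on bounded sets. Put $\psi=\inf_x\psi_x$, and suppose that, for some $\rho>0$,*
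$$\psi(0)>0,\qquad\min\{\psi(y),\psi(-y)\}<0\quad\text{whenever }\|y\|=\rho. \tag{4.1}$$
*Then there is $y$ with $\|y\|\le\rho$ such that $\psi(y)=0$, while $\psi_x(y)>0$ for all $x\in S$.*

Proof. Let $L$ be the Lipschitz constant and $B_Y$ the closed unit ball of $Y$. Write $S=\bigcup_{k\ge0}S_k$ with $S_k$ compact, and put $m_k=2^{-k}\psi(0)$.

We construct closed subspaces $Y_0\supset Y_1\supset\ldots$ of finite codimension and vectors $y_k\in Y_k$ such that the sets $\Pi_0=\{0\}$ and $\Pi_{k+1}=\Pi_k+[-1,1]y_k$ satisfy
$$\min_{\Pi_k}\psi=m_k, \tag{4.2}$$
$$\psi_x\ge m_k/2\quad\text{on }(\Pi_k+Y_k)\cap\rho B_Y,\qquad x\in S_k. \tag{4.3}$$

Suppose that $\Pi_k$ satisfies (4.2). Choose finitely many $x_j\in S_k$ such that each $\psi_x$, $x\in S_k$, is within $m_k/4$ of some $\psi_{x_j}$ on $\rho B_Y$. Choose also a finite $m_k/(4L)$-net $\{s_l\}$ in $\Pi_k$, and a subgradient of each $\psi_{x_j}$ at each $s_l$. Let $Y_k$ be the intersection of the kernels of these subgradients with $Y_{k-1}$, where $Y_{-1}=Y$. Then $\psi_{x_j}\ge m_k$ on $s_l+Y_k$, and (4.3) follows.

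For a unit vector $e\in Y_k$, the minimum of $\psi$ on $\Pi_k+[-t,t]e$ depends continuously on $t$. It equals $m_k$ for $t=0$ and is negative for $t=\rho$. Choose $t$ for which it equals $m_{k+1}$, and put $y_k=te$. This completes the induction.

Each $\Pi_k$ is convex and symmetric, so (4.1) and (4.2) give $\Pi_k\subset\rho B_Y$. Hence $\sum y_k$ converges unconditionally, and the closure $\Pi$ of $\bigcup\Pi_k$ is compact. By (4.2), $\psi(y)=0$ for some $y\in\Pi$. Since $\Pi$ lies in each closed set $(\Pi_k+Y_k)\cap\rho B_Y$, (4.3) gives $\psi_x(y)>0$ for all $x$. ∎

THEOREM 4.1. *If $\dim E=\infty$ and $X_0$ is not compact, then $\mathscr M\setminus\mathscr M_e$ has non-empty interior.*

Proof. By Theorem 3.1 we may suppose that $E$ does not contain $c_0$. Translate and dilate $C$ so that $\operatorname{dist}(E\setminus C,0)=4$. Then $4B\subset C$, and there are $p_0\notin C$ and a unit vector $u$ with $\|p_0-4u\|<\frac1{30}$. In the kernel of a functional strictly separating $p_0$ from $C$, choose a closed separable infinite dimensional subspace $Y$. Then $p_0+Y$ misses $C$.

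We claim that for each unit vector $y\in Y$ there is a path in $4B$, from $0$ to some point $a$, which keeps distance at least $\frac65$ from $4u$ and satisfies
$$\min_\pm\|a-4u\pm y\|\le1. \tag{4.4}$$

Suppose first that $\|y-u\|\ge\frac65$, after changing the sign of $y$ if necessary. Take the polygonal path with vertices $0$, $y$ and $a=3u+y$. Then (4.4) holds, and the first segment has distance at least $3$ from $4u$. The convex function $s\mapsto\|y-su\|$ equals $1$ at $0$ and is at least $\frac65$ at $1$. So it is at least $\frac65$ on $[1,4]$, which settles the second segment.

Otherwise $\|y\pm u\|<\frac65$ for both signs. Take the vertices $0$, $\frac32y$ and $a=2u+\frac32(u+y)$. Then $\|a\|\le4$ and $\|a-4u-y\|=\frac12\|y-u\|<1$. The first segment has distance at least $\frac52$ from $4u$. For $s\ge0$ we have $\|y+su\|\le\max\{1,s\}+\frac15$, and so
$$\|y-su\|\ge2\max\{1,s\}-\|y+su\|\ge\tfrac45.$$
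The points of the second segment have the form $4u+\frac32(y-su)$ with $s\ge0$, so the claim is proved.

The set of points having a compact neighbourhood is not totally bounded. Hence there is an infinite admissible family $\{U_n\}$ with compact closures. Let $f\in\mathscr M$ be given by Lemma 1.2, using the paths which correspond to a dense sequence in the unit sphere of $Y$.

For $g\in\mathscr M$ with $d(f,g)<\frac1{30}$, put
$$S=\bigcup_n\overline{U_n},\qquad\psi_x(y)=\|g(x)-p_0-y\|-\tfrac{11}{10}\quad(x\in S,\ y\in Y).$$
Then $\psi(0)\ge\frac65-\frac1{15}-\frac{11}{10}>0$. By (4.4) and density, $\min_\pm\psi(\pm y)\le1+\frac1{15}-\frac{11}{10}<0$ for all unit vectors $y\in Y$.

Lemma 4.1 gives $p=p_0+y\notin C$, with $\|y\|\le1$, such that $\inf_S\|g(x)-p\|$ equals $\frac{11}{10}$ and is not attained. Off $S$ we have $f(x)=0$, and so $\|g(x)-p\|>2$. Thus $[g,p]$ has no solution. ∎

Theorems 2.1 and 4.1 together give the announced characterization.

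THEOREM 4.2. *Let $X$ be a complete metric space and $C$ a bounded closed convex body in $\ell_q$, $1\le q<\infty$. The following are equivalent:*

(i) *$X_0$ is compact;*

(ii) *$\mathscr M_c$ is residual in $\mathscr M$;*

(iii) *$\mathscr M_e$ is residual in $\mathscr M$;*

(iv) *$\mathscr M_e$ is dense in $\mathscr M$.*

In Hilbert space, for domains such as $\mathbf R^n$, the failure is itself generic.

THEOREM 4.3. *If $E=\ell_2$ and $X$ is $\sigma$-compact but not compact, then $\mathscr M_e$ is nowhere dense.*

Proof. Let $\mathscr G$ be the open set of those $g\in\mathscr M$ for which
$$\inf_{\|y\|=1}\ \sup_X|\langle g(x),y\rangle|>0.$$
To see that $\mathscr G$ is dense, take $f,\varepsilon$ satisfying (1.1). Choose an infinite admissible family with centers $x_n$ such that $f(x_n)$ converges weakly, say to $w$. Let $\{u_n\}$ be dense in $B$. Lemma 1.2 gives $g\in\mathscr M$ with $d(f,g)\le\varepsilon$ and $g(x_n)=f(x_n)+\varepsilon u_n$. The weak closure of $g(X)$ contains $w+\varepsilon B$, so $g\in\mathscr G$.

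Now let $g\in\mathscr G$ and $C\subset RB$. The functions
$$\psi_x(p)=3R^2+\|g(x)-p\|^2-\|p\|^2,\qquad x\in X,$$
are affine in $p$, and they are at least $R^2$ on $RB$. They satisfy the hypotheses of Lemma 4.1 for large $\rho$. The point $p$ given by that lemma lies outside $RB$, and $[g,p]$ has no solution. ∎

**5. Best approximation problems for closed sets.** Let $\mathscr B(E)$ be the complete space of non-empty closed bounded subsets of $E$, with the Hausdorff metric. A set $A$ is *proximinal* if every $p\in E$ has a nearest point in $A$. It is *approximatively compact* [3] if, for every $p\in E$, each sequence $\{a_n\}\subset A$ with $\|a_n-p\|\to\operatorname{dist}(A,p)$ has a subsequence converging in $A$. The second property implies the first.

THEOREM 5.1. *For $1\le q<\infty$, the approximatively compact sets are residual in $\mathscr B(\ell_q)$.*

Proof. Let $\mathscr B_k$ consist of those $A$ for which there is $\sigma>0$ with the following property: whenever $\|p\|\le k$ and $\operatorname{dist}(A,p)\ge1/k$, the set
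$$\{a\in A\mid\|a-p\|\le\operatorname{dist}(A,p)+\sigma\}$$
is covered by finitely many sets of diameter at most $1/k$. As in Lemma 1.1, every $A\in\bigcap_k\mathscr B_k$ is approximatively compact, the case $p\in A$ being trivial. It remains to show that each $\mathscr B_k$ has dense interior.

Given $A$ and $0<\varepsilon<1/(4k)$, apply Lemma 2.1 with $R=k$. We may assume $\sigma\le\varepsilon$. The closure $A'$ of $A\cup\bigcup_iZ_i$ is within $\varepsilon$ of $A$.

Let $A''$ be at distance less than $\sigma/4$ from $A'$, and let $\|p\|\le k$ and $\operatorname{dist}(A'',p)\ge1/k$. Then $\operatorname{dist}(A,p)\ge\varepsilon$ and $\operatorname{dist}(A'',p)\le\mu(p)+\sigma/4$. Suppose that $a\in A''$ and $\|a-p\|\le\operatorname{dist}(A'',p)+\sigma/4$. Then $a$ lies within $\sigma/4$ of some $z\in A\cup\bigcup_iZ_i$, and $\|z-p\|\le\mu(p)+3\sigma/4$. By (a) and (b), $z$ belongs to one of finitely many $Z_i$. So $a$ belongs to one of finitely many balls $a_i+2\varepsilon B$, and $A''\in\mathscr B_k$. ∎

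THEOREM 5.2. *If $E$ contains an isomorphic copy of $c_0$, the proximinal sets are nowhere dense in $\mathscr B(E)$.*

Proof. We use the notation of Section 3. Given $A\in\mathscr B(E)$, $a\in A$ and $\delta>0$, let $A'$ be the closure of
$$\big(A\setminus(a+5\delta B)\big)\cup\big(a+\delta T(W)\big). \tag{5.1}$$
It lies within $5\delta$ of $A$. Let $A''$ be at distance less than $\eta\delta$ from $A'$, and put $A^*=A''\cap(a+2\delta B)$.

Lemma 3.1 applies to $\delta^{-1}(A^*-a)$. It gives a point $p=a+\delta p(t)$ whose distance from $A^*$ is less than $\delta$ and is not attained. The other points of $A''$ are farther than $4\delta$ from $a$, and hence farther than $2\delta$ from $p$. So $A''$ is not proximinal. ∎

Remark 5.1. Weak compactness does not account for Theorem 5.1, since for $1<q<\infty$ the weakly closed sets are nowhere dense in $\mathscr B(\ell_q)$. Indeed, replace $T(W)$ in (5.1) by the set of unit basis vectors. Any set at distance less than $\delta/4$ from the result has a weak cluster point in $a+\frac\delta4B$, but contains no point of that ball.

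Remark 5.2. Lemma 2.1 uses the exact form of the norm of $\ell_q$. We do not know whether Theorems 2.1 and 5.1 hold in $L_q[0,1]$ for $1\le q<\infty$, $q\ne2$, or whether Theorem 5.1 holds in non-separable Hilbert spaces.
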